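\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\imgs}{\mathcal{I}_{n,h,b}}
\newcommand{\expk}[2]{\textsc{Exp}^{#1}(#2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proofsketch}{\par\noindent\emph{Proof sketch.} }{\par\medskip}

\begin{document}

\title{The universal bound on image classifier robustness follows from a short induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The universal robustness bound follows from a short induction}
\institute{}
\maketitle

\begin{abstract}
Dai and Gifford proved that if a class contains at most half of all $n$-by-$n$ images with $h$ channels, then less than a $2e^{-2c^2}$ fraction of it is robust to perturbations of $p$-norm $(2+c\sqrt{h}\,n)^{1/\max(p,1)}$. Their proof rests on Harper's isoperimetric theorem for Hamming graphs and on several facts about binomial distributions. We prove the same statement, with the same constants, from one calculus lemma and an induction on the number of entries in an image. No isoperimetric or concentration theorem is assumed. We then show that the argument also determines the exact limiting robustness in the $0$-norm.
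\end{abstract}

\section{Introduction}

Small changes to an image can alter the label that a classifier gives it. Dai and Gifford \cite{dai} showed that no design avoids this: in every class except possibly the largest, most $n$-by-$n$ images can be moved out of the class by changing $O(n)$ entries. Their bound holds however small the class is, and it does not depend on the bit depth.

Here we give a simpler proof of their theorem at full strength. We record the size of a set as a quantile of the normal distribution, and we cut the set into slices along one coordinate. Induction applies to each slice. What remains is to understand an average of nearby translates of the normal distribution function, and the second derivative test is enough for that. The complete argument takes about two pages and uses no outside result beyond calculus.

\subsection{Related work}

The proof in \cite{dai} is the only earlier proof of the theorem that we know of. Its main step is to quote Harper's theorem \cite{harper}, which bounds the expansion of a set in a Hamming graph by a minimum over a family of binomial tails. That minimum is then estimated using Hoeffding's inequality \cite{hoeffding}, the location of the binomial median \cite{kaas}, and an inductive proof that ratios of binomial tails are monotone. We need none of these four results. The inequality that we prove in their place (Theorem~\ref{thm-exp}) is not meant to sharpen Harper's. Its merit is that it can be proved directly.

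Isoperimetry and concentration were applied to robustness earlier, for example in \cite{fawzi,mahloujifar}, and one might expect the bounded differences inequality \cite{mcdiarmid} to suffice here. In dimension $N$ and for large $c$, it bounds the measure of the points at distance at least $c\sqrt N$ from a set of measure $1/2$ by $\exp\big(-2(c-\sqrt{(\ln 2)/2})^2\big)$. This misses $e^{-2c^2}$ by an unbounded factor. Talagrand \cite[Section~2.2]{talagrand} obtained the same estimate and asked whether a constant multiple of $e^{-2c^2}$ is possible. The theorem of Dai and Gifford contains such a bound for image spaces, and it further measures the robust images against the class rather than against the whole space.

Our proof borrows several ideas. The slicing, including the step that raises small slices to a common floor, is Talagrand's \cite[Section~2.1]{talagrand}. Bobkov \cite{bobkov} showed that the Gaussian profile can be carried through an induction on dimension. Our calculus lemma adapts Caffarelli's maximum principle for transport maps \cite{caffarelli}, using it at two points in the spirit of Andrews and Clutterbuck \cite{andrews}. The map that we examine was studied by Zimmermann \cite{zimmermann}, and the variance identity that we use appears in \cite{bardet}. Two small steps are kept from \cite{dai}: the passage from the $0$-norm to other norms, and the use of a monotone tail ratio to reduce to a class of measure $1/2$. We have not found Lemma~\ref{lem-avg}, or its use in this induction, in the literature.

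Section~2 states the results and sketches the argument, Section~3 draws a further consequence, and Section~4 concludes. Complete proofs are in Appendix~\ref{app}.

\section{Results}

We first recall the terminology and the theorem of \cite{dai}, and then state the expansion bound from which we derive it.

\subsection{Preliminaries}

An $n$-by-$n$ image with $h$ channels and bit depth $b$ has $N=n^2h$ entries. Each entry lies in the set $Q$ of $2^b$ equally spaced values running from $0$ to $1$. The image space $\imgs$ is therefore $Q^N$.

\subsubsection{Classifiers and Classes}
A \emph{classifier} is a map $\mathcal C$ from $\imgs$ to a finite label set $\mathcal Y$. Its \emph{classes} are the preimages of the labels.

\begin{definition}
A class $C$ is \emph{interesting} if $0<|C|\le|\imgs|/2$.
\end{definition}

\subsubsection{Perturbations and Robustness}
As in \cite{dai}, $p$ is a non-negative integer. We write $\|\cdot\|_p$ for the entrywise $p$-norm when $p\ge1$, and $\|\cdot\|_0$ for the number of non-zero entries.

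\begin{definition}
An image $I$ is \emph{robust to $L^p$-perturbations of size $d$} if every $I'\in\imgs$ with $\|I-I'\|_p\le d$ has the same label as $I$. A non-empty class $C$ is \emph{$r$-robust} to such perturbations if at least $r|C|$ of its images are robust to them.
\end{definition}

\subsubsection{Expansions}
For $A\subseteq Q^N$ and an integer $t\ge0$, let $\expk{t}{A}$ be the set of points that differ from some point of $A$ in at most $t$ coordinates. In every dimension, $\mu$ denotes the uniform probability measure. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\subsection{Universal upper bound on classifier robustness}

\begin{theorem}[Dai and Gifford]\label{thm-main}
For every classifier on $\imgs$, every $p$ and every real $c>0$, no interesting class is $2e^{-2c^2}$-robust to $L^p$-perturbations of size $(2+c\sqrt h\,n)^{1/\max(p,1)}$.
\end{theorem}

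\begin{proofsketch}
The robust images of a class can be expanded about $c\sqrt N$ times without leaving the class. By Theorem~\ref{thm-exp} below, their normal quantile is smaller than that of the class by about $2c$. They therefore make up at most about a $2\Phi(-2c)$ fraction of it. Appendix~\ref{app-main} checks the constants.\qed
\end{proofsketch}

\subsection{Expansion moves the normal quantile at a fixed rate}

Define
\begin{equation}\label{eq-gamma}
\gamma_N=\frac23\sum_{j=1}^{N-1}j^{-3/2},\qquad\text{so that}\qquad 0\le\gamma_N\le\frac74-\frac{4}{3\sqrt N}.
\end{equation}
The upper bound holds because $\sum_{j\ge1}j^{-3/2}=2.612\ldots<21/8$ and $\sum_{j\ge N}j^{-3/2}\ge\int_N^\infty s^{-3/2}\,ds=2/\sqrt N$.

\begin{theorem}\label{thm-exp}
Let $N\ge1$ and $t\ge0$ be integers, let $A\subseteq Q^N$, and let $x$ be real. If $\mu(A)\ge\Phi(x)$, then
\[
\mu(\expk{t}{A})\ge\Phi\Big(x+\frac{2(t-\gamma_N)}{\sqrt N}\Big).
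\]
\end{theorem}

\begin{proofsketch}
Slice a subset of $Q^{N+1}$ along its last coordinate. One step of expansion copies the largest slice into all the others. This lets us treat the quantiles of the slices as lying within $2/\sqrt N$ of each other. Averaging over such slices lowers the rate from $2/\sqrt N$ to $2/\sqrt{N+1}$ and costs $\frac23N^{-3/2}$ of a step. These costs add up to $\gamma_N$. Appendix~\ref{app-exp} gives the full proof.\qed
\end{proofsketch}

\section{The same argument determines the limiting robustness}

Dai and Gifford showed that the perturbation size in Theorem~\ref{thm-main} is optimal up to a constant factor. Our proof keeps the normal tail until its last step, so in the $0$-norm it also gives the exact limit.

\begin{corollary}\label{cor}
For an integer $t\ge2$, let $R$ be the largest $r$ such that some classifier on $\imgs$ has an interesting class that is $r$-robust to $L^0$-perturbations of size $t$. Then
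\[
R\le2\Phi\Big(-\frac{2(t-7/4)}{\sqrt N}\Big).
\]
If $N\to\infty$ and $t/\sqrt N\to c>0$, then $R\to2\Phi(-2c)$, whatever the bit depth.
\end{corollary}

In particular, the coefficient $2$ in the exponent of Theorem~\ref{thm-main} cannot be increased. The limit is attained by a majority vote on whether the entries of the image are bright or dark (Appendix~\ref{app-cor}).

\section{Conclusion}

The universal bound on classifier robustness can be proved, with its original constants, without solving an extremal problem on Hamming graphs. The only geometric fact needed is that changing one coordinate carries any slice of the space to any other. The rest is a property of the normal distribution on the real line.

\appendix
\section{Proofs of Statements}\label{app}

\subsection{Proof of Theorem \ref{thm-exp}}\label{app-exp}

\subsubsection{Averaging translates of the normal distribution}
Adding independent normal noise of variance $\eps^2$ to a standard normal variable stretches its distribution by $\sqrt{1+\eps^2}$. The following lemma says that noise bounded by $\eps$ stretches it no more than this, up to an error of order $\eps^4$.

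\begin{lemma}\label{lem-avg}
Let $\eps>0$, and let $Z$ be a random variable taking finitely many values, all in an interval of length $2\eps$. Define $K$ by $\Phi(K(s))=\E\,\Phi(s-Z)$. Then for all $s_0\le s_1$,
\[
K(s_1)-K(s_0)\ge\frac{s_1-s_0-\frac43\eps^4}{\sqrt{1+\eps^2}}.
\]
\end{lemma}

\begin{proof}
Translating $Z$ only translates the argument of $K$, so assume $|Z|\le\eps$. Then $K$ is smooth and $|K(s)-s|\le\eps$. Differentiating the definition of $K$ gives $K'(s)e^{-K(s)^2/2}=e^{-s^2/2}\,\E[e^{sZ-Z^2/2}]$. Hence $K'>0$, and taking logarithmic derivatives gives
\begin{equation}\label{eq-ode}
\frac{K''(s)}{K'(s)}=K(s)K'(s)-s+m(s),\qquad\text{where}\quad m(s)=\frac{\E[Ze^{sZ-Z^2/2}]}{\E[e^{sZ-Z^2/2}]}.
\end{equation}
Here $m(s)$ and $m'(s)$ are the mean and variance of $Z$ after its law is reweighted by $e^{sZ-Z^2/2}$. Since $Z^2\le\eps^2$, we have $0\le m'\le\eps^2-m^2$. Using this, and then $m'/\eps^2\le1$, we get
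\begin{equation}\label{eq-var}
(1+\eps^2)m'-\eps^2\;\le\;\eps^2m'-m^2\;\le\;\Big(\eps^2-\frac{m^2}{\eps^2}\Big)m'.
\end{equation}

Let $g(s)=\sqrt{1+\eps^2}\,K(s)-s$. The lemma asserts that $g(s_0)-g(s_1)\le\frac43\eps^4$, so we may assume $g(s_0)>g(s_1)$. Since $|K(s)-s|\le\eps$, we have $g(s)\to\pm\infty$ as $s\to\pm\infty$. We can therefore choose $\alpha$ to maximize $g$ on $(-\infty,s_1]$, and then $\beta$ to minimize $g$ on $[\alpha,\infty)$. These points satisfy
\[
g(\alpha)\ge g(s_0)>g(s_1)\ge g(\beta).
\]
In particular $\alpha<s_1$ and $\beta>\alpha$, so $\alpha$ is a local maximum of $g$ and $\beta$ is a local minimum. Thus $K'=1/\sqrt{1+\eps^2}$ at both points, and $K''(\alpha)\le0\le K''(\beta)$. At these two points $(1+\eps^2)KK'=g+s$, so multiplying \eqref{eq-ode} by $1+\eps^2$ yields
\[
g(\alpha)\le\eps^2\alpha-(1+\eps^2)m(\alpha),\qquad g(\beta)\ge\eps^2\beta-(1+\eps^2)m(\beta).
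\]
Subtract, apply \eqref{eq-var}, and substitute $u=m(s)$:
\[
g(\alpha)-g(\beta)\le\int_\alpha^\beta\big((1+\eps^2)m'(s)-\eps^2\big)\,ds\le\int_{m(\alpha)}^{m(\beta)}\Big(\eps^2-\frac{u^2}{\eps^2}\Big)du.
\]
We have $m(\alpha)\le m(\beta)$, and the last integrand is positive only on $(-\eps^2,\eps^2)$, where its integral is $\frac43\eps^4$. Hence $g(s_0)-g(s_1)\le\frac43\eps^4$.\qed
\end{proof}

\subsubsection{Proving Theorem \ref{thm-exp}}
We use induction on $N$. The claim is immediate if $t\le\gamma_N$, or if $\expk{t}{A}$ is the whole space. Since $A$ is non-empty, one of these holds when $N=1$.

Assume the claim in dimension $N$. Let $A\subseteq Q^{N+1}$ satisfy $\mu(A)\ge\Phi(x)$, and put $B=\expk{t}{A}$. We may assume that $B\ne Q^{N+1}$ and $t>\gamma_{N+1}$, so $t\ge1$. Set
\[
\eps=1/\sqrt N,\qquad D=2\eps(t-\gamma_N)>0.
\]
For $j\in Q$, let $A_j=\{v\in Q^N:(v,j)\in A\}$, and define $B_j$ in the same way. Let $A_*$ be a largest slice of $A$. It is not empty, and it is not all of $Q^N$ because $B\ne Q^{N+1}$. So $\mu(A_*)=\Phi(x_*)$ for some real $x_*$. We can either keep the last coordinate or spend one change on it, so for every $j$,
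\[
B_j\supseteq\expk{t}{A_j}\cup\expk{t-1}{A_*}.
\]
Define $z_j\in[x_*-2\eps,\,x_*]$ by $\Phi(z_j)=\max\{\mu(A_j),\,\Phi(x_*-2\eps)\}$. Then
\begin{equation}\label{eq-slices}
\mu(A_j)\le\Phi(z_j)\qquad\text{and}\qquad\mu(B_j)\ge\Phi(z_j+D).
\end{equation}
If $\Phi(z_j)=\mu(A_j)$, the second inequality follows from the induction hypothesis for $\expk{t}{A_j}$. Otherwise $z_j+D=x_*+2\eps(t-1-\gamma_N)$, and it follows from the induction hypothesis for $\expk{t-1}{A_*}$.

Now take $Z=-z_j$ in Lemma~\ref{lem-avg}, with $j$ uniform on $Q$. Averaging \eqref{eq-slices} over $j$ gives $\Phi(x)\le\mu(A)\le\Phi(K(0))$ and $\mu(B)\ge\Phi(K(D))$. By the lemma,
\[
K(D)\ge x+\frac{D-\frac43\eps^4}{\sqrt{1+\eps^2}}
=x+\frac{2\big(t-\gamma_N-\frac23N^{-3/2}\big)}{\sqrt{N+1}}
=x+\frac{2(t-\gamma_{N+1})}{\sqrt{N+1}}.
\]
This completes the induction.\qed

\subsection{Proof of Theorem \ref{thm-main}}\label{app-main}

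\subsubsection{Bounding the interior of a class}

\begin{lemma}\label{lem-ratio}
Let $C$ be an interesting class, and suppose $\expk{t}{A}\subseteq C$. If $0<w\le2(t-\gamma_N)/\sqrt N$, then
\[
\frac{|A|}{|C|}\le2\Phi(-w)\le\frac{4}{5w}\,e^{-w^2/2}.
\]
\end{lemma}

\begin{proof}
Write $\mu(C)=\Phi(y)$ with $y\le0$. Theorem~\ref{thm-exp} gives $\mu(A)\le\Phi(y-w)$. Let $G$ be standard normal. Since $\varphi(s-w)=e^{ws-w^2/2}\varphi(s)$,
\[
\frac{|A|}{|C|}\le\frac{\Phi(y-w)}{\Phi(y)}=e^{-w^2/2}\,\E[e^{wG}\mid G\le y].
\]
The conditional expectation increases with $y$, because $e^{ws}$ increases with $s$. At $y=0$ the ratio is $2\Phi(-w)$, and the conditional expectation is at most $2\varphi(0)\int_{-\infty}^0e^{ws}\,ds=\sqrt{2/\pi}\,/w<4/(5w)$.\qed
\end{proof}

\subsubsection{Proving Theorem \ref{thm-main}}
Recall that $\sqrt h\,n=\sqrt N$. Let $C$ be an interesting class, and let $A$ be the set of its images that are robust to $L^p$-perturbations of size $(2+c\sqrt N)^{1/\max(p,1)}$. We must show that $|A|/|C|<2e^{-2c^2}$. We may assume that $A$ is non-empty. We may also assume that $c\ge\frac12$, since otherwise $2e^{-2c^2}>1$.

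Let $t=\lfloor2+c\sqrt N\rfloor$, so $t>1+c\sqrt N$. Entries lie in $[0,1]$, so changing at most $t$ of them is a perturbation of $p$-norm at most $t^{1/\max(p,1)}$. Hence $\expk{t}{A}\subseteq C$. As $C$ is not the whole space, $t<N$, and so $c<\sqrt N$.

By \eqref{eq-gamma},
\[
\frac{2(t-\gamma_N)}{\sqrt N}\ge2c-\Big(\frac{3}{2\sqrt N}-\frac{8}{3N}\Big).
\]
The bracket is at most $\frac3{2c}$, because $c<\sqrt N$. It is also at most $\frac14$, because the maximum of $\frac32u-\frac83u^2$ is $\frac{27}{128}$. So Lemma~\ref{lem-ratio} applies with $w=2c-\min(\frac14,\frac3{2c})$. This value satisfies $w\ge\frac32c$ and $w^2/2\ge2c^2-\min(\frac c2,3)$.

Finally, $e^{\min(c/2,\,3)}\le\frac72c$ for all $c\ge\frac12$. Indeed, it holds at $c=\frac12$ and for $c\ge6$ because $e^{1/4}<\frac74$ and $e^3<21$, and it holds in between by convexity. Therefore
\[
\frac{|A|}{|C|}\le\frac45\cdot\frac{2}{3c}\cdot\frac{7c}{2}\,e^{-2c^2}=\frac{28}{15}\,e^{-2c^2}<2e^{-2c^2},
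\]
as required.\qed

\subsection{Proof of Corollary \ref{cor}}\label{app-cor}

The upper bound is Lemma~\ref{lem-ratio}, applied to the set of robust images with $w=2(t-\frac74)/\sqrt N$. It tends to $2\Phi(-2c)$.

For the lower bound, let $X$ count the entries of an image that exceed $\frac12$. Exactly half of the values in $Q$ exceed $\frac12$, so under $\mu$ the variable $X$ is binomial with parameters $N$ and $\frac12$. The class $\{X<N/2\}$ is interesting by symmetry, and every image with $X<N/2-t$ is robust to $t$ changes. By the central limit theorem, $\mu(X<N/2-t)/\mu(X<N/2)\to2\Phi(-2c)$.\qed

\end{document}
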